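\documentclass[10pt]{elsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tp}{^{\mathrm{T}}}
\newcommand{\tr}[1]{\mathrm{tr}[#1]}
\newcommand{\ep}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{A Sharp Floor for Enclosing Ellipsoidal Attitude Filters of a Tumbling Rigid Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Attitude filters that replace the set of possible states by one uncertainty ellipsoid in exponential coordinates are considered. The body is torque free and asymmetric, its motion is neither a steady spin nor on a separatrix, and the sampling is nonresonant. Each ellipsoid is required to enclose the nonlinear image of its predecessor, intersected with the new measurement set. If the sensor errors have bounded densities, it is shown that the size of the ellipsoids does not converge to zero, however they are chosen. For independent errors that are uniform in a ball of small radius $\ep$, the exact feasible set shrinks to a point, whereas the best attainable radius of the ellipsoid is of order $\ep^2$ in probability. A causal filter that attains this order is constructed. Without measurements, enclosing ellipsoids started from a ball of radius $\ep$ can remain small for order $\ep^{-1/3}$ steps, and no longer.
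\end{abstract}

\end{frontmatter}

\section{Introduction}

A bounded-error attitude estimator is expected to report a set that contains the state of the vehicle, and to make this set small as measurements accumulate. Sanyal, Lee, Leok and McClamroch~\cite{SLLM} give such an estimator for a rigid body in a potential field. It stores one ellipsoid in attitude and angular velocity. Their Proposition~3.1 places the state in this ellipsoid, up to linearization, and their Theorem~3.1 gives a condition under which the trace of its uncertainty matrix $P$ contracts to zero. One would like to make the containment exact and to weaken the condition.

In this paper, we show that exact containment and convergence are incompatible for filters of this type, already when the potential is zero. We consider an asymmetric body, exclude steady spins, separatrices and resonant sampling, and keep each ellipsoid within one exponential chart. The results are as follows. (1) If the sensor errors have bounded densities, then for every filter that encloses the nonlinear flow exactly, the probability that $\tr{P}$ tends to zero is zero. The ellipsoids may be chosen by any rule, even with knowledge of the true state and of future measurements. (2) For independent errors that are uniform in a ball of small radius $\ep$, the best attainable value of $\tr{P}$ is of order $\ep^4$ in probability, although the exact feasible set converges to the true state. (3) Without measurements, the longest time for which ellipsoids started from a ball of radius $\ep$ can stay small is of order $\ep^{-1/3}$.

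Recursive ellipsoidal estimation goes back to~\cite{Schweppe,BR}, and its use in identification to~\cite{FH}. For linear models with random errors and a tight error bound, convergence of the exact feasible set is proved in~\cite{BCT}, and rates are given in~\cite{Li,Xu}. The closest result to ours is that of Bai and Huang~\cite{BH}. In linear parameter estimation, they show that optimal sequential parallelotopes and orthotopes need not converge, but that optimal sequential ellipsoids converge to a point with probability one. Our first result shows that this property of ellipsoids is lost for the free rigid body. Ellipsoidal enclosures of nonlinear maps are constructed in~\cite{SC,RJ}, and nonlinear set-based observers are compared numerically in~\cite{HA}. The growth caused by repeated enclosure is known as the wrapping effect~\cite{Neumaier}. It can be controlled near asymptotically stable orbits~\cite{HVC}, which conservative dynamics do not have. These works study particular algorithms. We know of no published lower bound on the size of a nonlinear ellipsoidal filter that applies to every choice of the ellipsoids.

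The paper is organized as follows. Section~2 formulates the problem and shows that the exact feasible set converges. Section~3 proves a growth estimate for enclosing ellipsoids, derives the lower bound from it, and constructs a filter that attains the bound. Section~4 contains concluding remarks. The geometric lemma behind the growth estimate is proved in the Appendix.

\section{Attitude estimation with enclosing ellipsoids}

\subsection{Equations of motion}

The state is $x=(C,\omega)\in\SO\times\R^3$. With $S(a)b=a\times b$, the torque-free equations are
\begin{equation}\label{euler}
J\dot\omega+\omega\times J\omega=0,\qquad \dot C=CS(\omega).
\end{equation}
Let $\varphi$ be the map from one measurement instant to the next, and let $x_k=\varphi^k(x_0)$ be the true state. We allow $\varphi$ to be the exact flow over a fixed time. We also allow it to be a fixed number of steps of the variational integrator used in~\cite{SLLM},
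\begin{equation}\label{lgvi}
hS(J\omega)=\Gamma J_d-J_d\Gamma\Tp,\qquad C^+=C\Gamma,\qquad J\omega^+=\Gamma\Tp J\omega,
\end{equation}
where $J_d=\frac12\tr{J}I-J$, $\Gamma\in\SO$ is near $I$, and $h$ is sufficiently small.

Suppose that the principal moments are distinct, and that $\omega_0$ is neither an equilibrium of Euler's equation nor on a separatrix. The orbit of $\omega_0$ under (\ref{euler}) is then a closed curve, the true polhode. After a linear change of variables $\omega\mapsto p$ and a rescaling of time, it is
\[
p(t)=(\mathrm{cn}\,t,\ \mathrm{sn}\,t,\ \mathrm{dn}\,t),
\]
with modulus $0<\kappa<1$ and period $4\mathbf K$~\cite[\S37]{LL}. Euler's equation becomes $\dot p=(-p_2p_3,\ p_1p_3,\ -\kappa^2p_1p_2)$. It conserves the quadratic forms
\[
F(p)=p_1^2+p_2^2,\qquad G(p)=p_3^2-p_1^2-(1-\kappa^2)p_2^2 .
\]
On the true polhode $F=1$ and $G=0$. Evaluating the same forms on the velocity gives
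\begin{equation}\label{bend}
F(\dot p(t))=\mathrm{dn}^2t,\qquad G(\dot p(t))=\kappa^2-1 .
\end{equation}
The fact that the first of these varies along the polhode is the source of the lower bounds.

Near the true polhode, let $\vartheta\in\R/4\mathbf K\mathbb Z$ be the angle that advances uniformly on each orbit and vanishes where $p_2=0$, $p_1>0$. Then $(\vartheta,F,G)$ are smooth coordinates for $\omega$, and $\vartheta=t$ on the true polhode. We use the following classical normal form.

\begin{lemma}\label{normal}
There is a smooth $W(\omega)\in\SO$, defined near the true polhode, such that with $Z=CW(\omega)$,
\[
\varphi(Z,\vartheta,F,G)=\big(Z\exp(\chi S(\mathbf e_3)),\ \vartheta+\Omega,\ F,\ G\big).
\]
Here $\Omega$ and $\chi$ are smooth functions of $(F,G)$, and $\partial\Omega/\partial F\neq0$ at $(1,0)$.
\end{lemma}
\noindent{\em Proof}: Near the polhode, $J\omega$ lies in an open half-space. Hence there is a smooth $W_0(\omega)\in\SO$ with $W_0\mathbf e_3=J\omega/|J\omega|$. Since $CJ\omega$ is conserved, $CW_0$ rotates about its third axis, at a rate that depends only on $\omega$. Write this rate as its average over the orbit plus the time derivative of a smooth function $u(\omega)$. Then $W=W_0\exp(-uS(\mathbf e_3))$ gives the stated form for the exact flow. If $p(t)$ is a solution, so is $sp(st)$. Therefore $\Omega(F,0)=\sqrt F\,\Omega(1,0)$, and the derivative is nonzero.

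The map (\ref{lgvi}) is the Moser--Veselov map. It is symplectic, commutes with left rotations, and conserves the energy and $CJ\omega$ exactly~\cite{MV}. It therefore has the stated form, with $\Omega$ and $\chi$ possibly depending on $\vartheta$. A symplectic map that conserves the energy commutes with the exact flow, which rules out this dependence. Finally, (\ref{lgvi}) is smooth in $h$ and consistent with (\ref{euler}). So its phase advance divided by $h$ tends to the exact frequency in $C^1$ as $h\to0$. \qed

The following assumption holds throughout the paper.

\begin{assumption}\label{ass}
The body is torque free with three distinct principal moments, and $\omega_0$ is neither an equilibrium nor on a separatrix. The sampling is nonresonant, in the sense that $\Omega(1,0)$ is not an integer multiple of the quarter period $\mathbf K$.
\end{assumption}

Unless stated otherwise, constants depend only on the true motion and on $\varphi$.

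Let $\vartheta_k$ and $Z_k$ be the coordinates of $x_k$, and put $b_k=\mathrm{dn}^2\vartheta_k\in[0,1]$. We have $\mathrm{dn}^2t=\mathrm{dn}^2t'$ only if $t\equiv\pm t'$ modulo $2\mathbf K$. By nonresonance, $\mathrm{dn}^2$ cannot take the same value at $t$, $t+\Omega(1,0)$ and $t+2\Omega(1,0)$. By compactness there is $\beta\in(0,1]$ with
\begin{equation}\label{beta}
\max\{|b_{k+1}-b_k|,\ |b_{k+2}-b_{k+1}|\}\ge\beta\quad\text{for all }k .
\end{equation}

A state near $x_k$ has error coordinates $\xi=(\theta,f,g,\sigma)\in\R^6$, where
\[
\theta=\vartheta-\vartheta_k,\qquad f=F-1,\qquad g=G,\qquad \exp S(\sigma)=ZZ_k\Tp .
\]
The unit vector $\mu=Z_k\mathbf e_3$ does not depend on $k$. One step of $\varphi$ leaves $f$ and $g$ fixed, and gives
\begin{equation}\label{err}
\theta^+=\theta+\delta\Omega,\qquad \exp S(\sigma^+)=\exp S(\sigma)\exp(\delta\chi\,S(\mu)),
\end{equation}
where $\delta\Omega=\Omega(1+f,g)-\Omega(1,0)$, and similarly for $\delta\chi$. In particular, $\theta$ and $\sigma$ change by at most $c_0(|f|+|g|)$ per step. The linearization at $\xi=0$ is $I+N$, where $N$ is constant and $N^2=0$.

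\subsection{Uncertainty ellipsoids}

The chart centered at $\hat x=(\hat C,\hat\omega)$ assigns the coordinates $X=(\zeta,\delta\omega)$ to the state $(\hat C\exp S(\zeta),\hat\omega+\delta\omega)$. For a positive definite $P$, let $E(P)=\{X: X\Tp P^{-1}X\le1\}$. As in~\cite{SLLM}, the uncertainty ellipsoid $\E(\hat x,P)$ is the image of $E(P)$ under this chart, and its size is $\tr{P}$. We use only ellipsoids on which $|\zeta|\le3$, so that they do not overlap themselves.

Distances are measured in the product of the rotation angle metric and the Euclidean metric. The ball $B(x,r)$ is then the ellipsoid $\E(x,r^2I)$. Near $x_k$, the distance to $x_k$ is comparable to $|\xi|$, uniformly in $k$.

Let $\M_k\ni x_k$ be the set of states allowed by the $k$th measurement. A sequence $\E_k=\E(\hat x_k,P_k)$ with $x_0\in\E_0$ is called an \emph{enclosing filter} if
\begin{equation}\label{encl}
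\E_{k+1}\supset\varphi(\E_k)\cap\M_{k+1}\qquad\text{for all }k .
\end{equation}
It follows that $x_k\in\E_k$ for all $k$. A filter that remembers only its ellipsoid has to satisfy (\ref{encl}), since any point of that ellipsoid could be the true state. The flow update and the filtering stage of~\cite{SLLM} satisfy (\ref{encl}) up to the terms dropped in linearization. We place no other restriction on how $\hat x_k$ and $P_k$ are chosen.

\subsection{Uncertainty model}

For the lower bound, the sets $\M_k$ are random and we assume only that, for some $\alpha,\ep>0$,
\begin{equation}\tag{N}
\Pr\big[B(x_k,r)\not\subset\M_k\big]\le\alpha r/\ep\qquad\text{for all }k\ge1,\ r>0 .
\end{equation}
No independence is needed. Condition (N) holds for the direction sensors and rate gyros of~\cite{SLLM} when their errors have bounded densities and $\M_k$ contains every state compatible with the readings. Indeed, a state within distance $r$ of $x_k$ can be excluded only if some sensor error lies within $O(r)$ of the boundary of its bounding ellipsoid.

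For the upper bounds we use the following case of (N), in which $\alpha$ is an absolute constant.
\begin{itemize}
\item[(U)] The measurements $\tilde x_k$ are independent, $\tilde x_k$ is uniformly distributed on $B(x_k,\ep)$, and $\M_k=B(\tilde x_k,\ep)$.
\end{itemize}
In this case the data determine the state in the limit, as they do in linear problems~\cite{BCT}.

\begin{proposition}\label{exact}
Assume (U) with $\ep$ small. Let $\mathcal X_k$ be the set of states at time $k$ whose trajectories lie in $\M_j$ for $1\le j\le k$. Then the diameter of $\mathcal X_k$ tends to zero almost surely.
\end{proposition}
\noindent{\em Proof}: A trajectory that ends in $\mathcal X_k$ has $|\xi|=O(\ep)$ at times $1,\ldots,k$. By (\ref{err}), its constants $\delta\Omega$ and $\delta\chi$ are $O(\ep/k)$. So $\xi$ changes by $O(\ep/k)$ per step.

Fix $r>0$, and cover $\{r\le|\xi|\le O(\ep)\}$ by finitely many cells whose diameters are a small multiple of $r$. Suppose that the trajectory ends in one of these cells. During the last $\lfloor c(r,\ep)k\rfloor$ steps, it stays in the cell of twice the size. At each such step, a measurement close to the point of $B(x_j,\ep)$ farthest from the enlarged cell excludes that entire cell. This has probability at least $c'(r,\ep)>0$, independently at each step. Thus the probability that $\mathcal X_k$ contains a state with $|\xi|\ge r$ is exponentially small in $k$. The Borel--Cantelli lemma completes the proof. \qed

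The smallest ball containing $\mathcal X_k$ is an uncertainty ellipsoid whose size tends to zero. The floor obtained below is therefore caused by the recursion (\ref{encl}).

\section{Limits of Enclosing Filters}

The flow bends an ellipsoid of length $L$ by an amount of order $L^2$ per step. The midpoints of parallel chords of an ellipsoid lie in a hyperplane, so the next ellipsoid cannot follow the bending and has to become thicker. The added thickness is an uncertainty in spin rate, which the flow converts into length. We show that this multiplies the length by a constant within $O(L^{-1/2})$ steps, unless a measurement intervenes.

\subsection{Growth under the flow update}

Let $c_1=|\partial\Omega/\partial F|$ at $(1,0)$, and put $a_0=1+192c_0/c_1$. Let $\eta\in(0,1]$ be a constant, to be fixed below. Two states form an \emph{$L$-pair} at time $k$ if the error coordinates of each satisfy
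\[
|\theta|,|\sigma|\le a_0L,\qquad |f|\le\eta L^{3/2}/10,\qquad |g|\le L^2,
\]
and their values of $\theta$ differ by at least $2L$.

\begin{proposition}\label{growth}
There are constants $\eta,a,L_*>0$, $\Lambda\ge2$ and $\rho\ge5$ with the following property. Let $0<L\le L_*$ and $n_L=\lceil\Lambda L^{-1/2}\rceil$. Suppose that the ellipsoid $\E_k$ of an enclosing filter contains an $L$-pair, and that
\[
B(x_j,aL)\subset\M_j\qquad\text{for }k<j\le k+n_L .
\]
Then $\E_{k+n_L}$ contains a $\rho L$-pair.
\end{proposition}
\noindent{\em Proof}: We first use Lemma~\ref{chord} to find two states with different spin rates. We then wait for them to separate. The constants are chosen in the order in which they appear, except that $a$ is taken large at the end, and $L_*$ is taken small after that.

\textit{Affine coordinates:} In the chart of $\E_j$, let $X_j$ be the coordinates of $x_j$. Let $\bar\xi=(\bar\theta,\bar f,\bar g,\bar\sigma)$ be the first-order Taylor polynomial of $\xi$ at $X_j$. It is an invertible affine function of $X$, so $\E_j$ is an ordinary ellipsoid in the coordinates $\bar\xi$. The exponential map is injective on $|\zeta|<\pi$, and is a local diffeomorphism with uniform bounds near $|\zeta|\le3$. Hence a state near $x_j$ belongs to $\E_j$ exactly when its coordinates $\bar\xi$ belong to that ellipsoid. Moreover $\bar\xi=\xi+O(|\xi|^2)$, uniformly in $j$ and in the filter.

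Since $p$ is affine in $X$, and $F$ and $G$ are quadratic, we have exactly
\[
f=\bar f+F(\delta p),\qquad g=\bar g+G(\delta p),
\]
where $\delta p=p-p(\vartheta_j)=\theta\,\dot p(\vartheta_j)+O(\theta^2+|f|+|g|)$. Suppose that $|\theta|,|\sigma|=O(L)$ and $|f|,|g|=O(L^{3/2})$. Then (\ref{bend}) gives
\begin{equation}\label{taylor}
f=\bar f+b_j\theta^2+O(L^{5/2}),\qquad g=\bar g+(\kappa^2-1)\theta^2+O(L^{5/2}).
\end{equation}
Introduce the scaled coordinates
\[
y=(\bar\theta/L,\ \bar g/L^2,\ \bar\sigma/L)\in\R^5,\qquad z=\bar f/L^2,
\]
and put $T=\eta L^{-1/2}$. Let $\K_j$ be the ellipsoid $\E_j$ in these coordinates.

\textit{Thickening:} We apply Lemma~\ref{chord} to $\K_k,\K_{k+1},\ldots$, with $d=5$ and $R_0=a_0^2+2$. Let $R$, $\eta_0$, $T_0$ and $c_A$ be the constants of that lemma. For small $L$, we have $T\ge T_0$, and (\ref{taylor}) shows that the $L$-pair satisfies its hypothesis (i).

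Consider a point of $\K_j$ with $|y|_\infty\le R$ and $|z|\le T$. The corresponding state has $|\theta|,|\sigma|=O(L)$, $|f|=O(L^{3/2})$ and $|g|=O(L^2)$. Under $\varphi$, the values $f$ and $g$ are unchanged, while $\theta$ and $\sigma$ change by $O(L^{3/2})$. The image lies in $B(x_{j+1},aL)\subset\M_{j+1}$, and hence in $\E_{j+1}$. By (\ref{taylor}) at times $j$ and $j+1$, its scaled coordinates are
\[
\big(y,\ z+(b_j-b_{j+1})y_1^2\big)+O(L^{1/2}).
\]
The implied constant depends on $R$ but not on $\eta\le1$. The product of this error and $T$ is $O(\eta)$. We fix $\eta$ so small that this product is at most $\eta_0$, and that $c_A\eta\le\frac12$. Then hypothesis (ii) holds, and $\lceil c_AT\rceil\le L^{-1/2}$.

We now translate the conclusion of the lemma by means of (\ref{taylor}), with $a_1=2R^2$. At some time $j\in[k,k+L^{-1/2}]$, the ellipsoid $\E_j$ contains two states that each satisfy the first three, and together satisfy the last, of the bounds
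\begin{equation}\label{split}
|\theta|,|\sigma|\le a_1L,\quad |g|\le a_1L^2,\quad |f|\le\eta L^{3/2},\quad |f-f'|\ge\eta L^{3/2}/5 .
\end{equation}

\textit{Separation:} Follow these two states until time $k+n_L$. The number of steps is between $\frac12\Lambda L^{-1/2}$ and $2\Lambda L^{-1/2}$. For small $L$, their values of $\Omega$ differ by at least $c_1\eta L^{3/2}/6$, and each has $|f|+|g|\le2\eta L^{3/2}$. Put $\rho=c_1\eta\Lambda/48$, and choose $\Lambda\ge2$ so that $\rho\ge\max\{a_1,5\}$. At all intermediate times,
\[
|\theta|,|\sigma|\le a_1L+4c_0\eta\Lambda L\le a_0\rho L .
\]
So both states stay in the measurement sets if $a$ is large, and they stay in the ellipsoids by (\ref{encl}). At the final time,
\[
|\theta-\theta'|\ge c_1\eta\Lambda L/12-2a_1L\ge2\rho L .
\]
Also $|g|\le(\rho L)^2$ and $|f|\le\eta(\rho L)^{3/2}/10$. The two states form a $\rho L$-pair. \qed

The angle $\vartheta$ is a smooth function of $\omega$, so the angular velocities of an $L$-pair differ by at least a constant times $L$. Therefore, for $L\le\rho L_*$,
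\begin{equation}\label{size}
\E_k\text{ contains an $L$-pair}\quad\Longrightarrow\quad\tr{P_k}>c_2L^2 .
\end{equation}

\subsection{Nonconvergence of the filter}

We now present the main lower bound.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{ass} and (N) hold. There are constants $c_*,c^*>0$, depending only on the true motion and on $\varphi$, such that every enclosing filter with $\E_0\supset B(x_0,r_0)$, $r_0>0$, satisfies
\begin{equation}\label{floor}
\Pr\big[\tr{P_k}\le s\big]\le c^*\alpha\,\frac{s^{1/4}}{\ep}
\end{equation}
for all $k\ge0$ and all $0<s\le c_*\min\{1,r_0\}^2$. In particular, the probability that $\tr{P_k}\to0$ is zero.
\end{theorem}
\noindent{\em Proof}: We apply Proposition~\ref{growth} on consecutive time intervals, arranged backward from $k$ with geometrically decreasing scales. We then bound the probability that a measurement interferes with any of them.

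Put $L_0=(s/c_2)^{1/2}$, and choose $c_*$ so that $L_0\le\min\{L_*,r_0/a\}$. For $i\ge1$ let
\[
L_i=\rho^{-i}L_0,\qquad k_i=k_{i-1}-n_{L_i},\qquad k_0=k .
\]
Let $\ell$ be the largest index with $k_\ell\ge0$. Then $k_\ell<n_{L_{\ell+1}}=O(L_\ell^{-1/2})$. Consider the event that
\begin{align*}
&B(x_j,aL_\ell)\subset\M_j&&\text{for }0<j\le k_\ell,\\
&B(x_j,aL_i)\subset\M_j&&\text{for }k_i<j\le k_{i-1},\quad1\le i\le\ell .
\end{align*}
By (N) and the union bound, it fails with probability at most a constant times
\[
\sum_{i\ge0}L_i^{-1/2}\,\frac{\alpha L_i}{\ep}=O\Big(\frac{\alpha L_0^{1/2}}{\ep}\Big)=O\Big(\frac{\alpha s^{1/4}}{\ep}\Big).
\]

Suppose that the event holds. The two states with $\theta=\pm L_\ell$ and $f=g=0$, $\sigma=0$ keep these error coordinates for all time, by (\ref{err}). Since $a$ is large, they stay within $aL_\ell$ of the true state. They lie in $\E_0$ and in $\M_1,\ldots,\M_{k_\ell}$, so they form an $L_\ell$-pair in $\E_{k_\ell}$. Applying Proposition~\ref{growth} for $i=\ell,\ldots,1$ gives an $L_0$-pair in $\E_k$. By (\ref{size}), $\tr{P_k}>s$. This proves (\ref{floor}).

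If $\tr{P_k}\to0$, then $\tr{P_k}\le s$ for all large $k$. By Fatou's lemma, the probability of this is at most the right side of (\ref{floor}). Now let $s\to0$. \qed

The event used in the proof involves only the measurement errors. For this reason the bound holds for every rule of choosing the ellipsoids. It shows that the contraction of $\tr{P}$ in Theorem~3.1 of~\cite{SLLM} cannot hold for an exactly enclosing version of that filter, whatever size criterion or fusion parameter is used. The theorem concerns the reported size, and does not bound the error of the center $\hat x_k$.

A measurement taken $j$ steps before time $k$ interrupts the growth only if it passes within $O(j^{-2})$ of the true state. The floor exists because these distances are summable. The same proof gives nonconvergence if the right side of (N) is replaced by $\alpha(r/\ep)^q$ with any $q>\frac12$.

\subsection{A filtering procedure that attains the bound}

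By (\ref{floor}), $\tr{P_k}$ is unlikely to be much smaller than $\ep^4$. We now construct a filter that reaches this order under (U). It treats the linearization error as a disturbance, as in~\cite{SC}. Its measurement update is a mild version of the cuts of~\cite{FH,BGT}.

Let $A(x)$ be the derivative of $\varphi$, in the charts centered at $x$ and $\varphi(x)$. Let $D(x)$ be the derivative of $(\vartheta,F,G,Z)$ in the chart centered at $x$, with a variation of $Z$ written as $S(\sigma)Z$. These matrices and their inverses are bounded and Lipschitz near the true motion. With $D_j=D(x_j)$,
\begin{equation}\label{conj}
D_{j+1}A(x_j)D_j^{-1}=I+N .
\end{equation}
The filter evaluates $A$ and $D$ only at its own estimates. The normalization $F=1$, $G=0$ plays no role in this subsection, so the coordinates of any nominal polhode close to the true one may be used.

The filter runs in epochs. An epoch has a level $L$ and the parameters
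\[
\tau=\lfloor\gamma L^{-1/2}\rfloor,\qquad r=c_3L,\qquad\lambda=(6m)^{-1/2}.
\]
Here $\gamma\le1$ is a small constant and $m$ is a large multiple of four. The constant $c_3\ge1$ is chosen so that $|D_jX|\le6L$ implies $|X|\le r$ and $|A(x)X|\le r$, for all $x$ near the true motion. Put $\|v\|_L=|v|+\tau|Nv|$. We say that $\E_j$ \emph{has level $L$} if it contains $x_j$ and $\|D_jX\|_L\le L$ on $E(P_j)$.

The epoch lasts $\tau$ steps, which we number from zero. It begins with $6m$ slots of $\lfloor\tau/6m\rfloor$ steps each. The slots are labeled cyclically by $1,\ldots,6$. Each step uses the chart centered at $\varphi(\hat x_j)$, and proceeds as follows.

\textit{Flow update:} Put $A_j=A(\hat x_j)$ and $P^f=A_jP_jA_j\Tp$. We show below that
\begin{equation}\label{radius}
P_j\le r^2I,\qquad P^f\le r^2I .
\end{equation}
Every state in $\varphi(\E_j)$ then has coordinates $Y+O(r^2)$ with $Y\in E(P^f)$.

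\textit{Measurement update:} Let $\tilde X$ be the coordinates of $\tilde x_{j+1}$. Within distance $O(r+\ep)$ of the center, the chart distorts distances by a factor $1+O((r+\ep)^2)$. So $\M_{j+1}$ lies in the Euclidean ball about $\tilde X$ of some radius $\ep'=\ep+O(\ep(r+\ep)^2)$.

In a slot with label $i$, call a unit vector $u$ admissible if it is within the angle $\gamma$ of the $i$th row of $D(\varphi(\hat x_j))$, or of the negative of that row. The filter makes a \emph{cut} at the first step of the slot at which some admissible $u$ satisfies
\begin{equation}\label{avail}
u\Tp\tilde X+\ep'\le\tfrac34\lambda r .
\end{equation}
For small $r$, every state in $\varphi(\E_j)\cap\M_{j+1}$ then has $-r\le u\Tp Y\le\lambda r$. Multiply the inequality $(u\Tp Y-\lambda r)(u\Tp Y+r)\le0$ by $\lambda/r^2$, add it to $Y\Tp(P^f)^{-1}Y\le1$, and complete the square. With
\[
Q=(P^f)^{-1}+\frac{\lambda}{r^2}uu\Tp,\qquad\hat Y=-\frac{\lambda(1-\lambda)}{2r}Q^{-1}u,
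\]
we obtain $(Y-\hat Y)\Tp Q(Y-\hat Y)\le1+\frac54\lambda^2$ and $|\hat Y|\le r$. We put $P'=(1+2\lambda^2)Q^{-1}$. At a step without a cut, we put $P'=P^f$ and $\hat Y=0$.

\textit{New ellipsoid:} The new center is the state with coordinates $\hat Y$. In its chart, every state in $\varphi(\E_j)\cap\M_{j+1}$ lies within $w=c_4r^2$ of $E(P')$, where $c_4$ accounts for the linearization and the change of chart. Hence (\ref{encl}) holds with
\begin{equation}\label{inflate}
P_{j+1}=(1+1/\tau)P'+(1+\tau)w^2I .
\end{equation}

The epoch \emph{succeeds} if a cut is made in every slot. Its properties are summarized in the following statement.

\begin{proposition}\label{epoch}
There are constants $m,\gamma,c_5$ such that the following holds for small $\ep$ and $\ep^2\le L\le\ep^{1/2}$. If an epoch starts from an ellipsoid of level $L$, then (\ref{radius}) holds throughout, whether or not cuts are made. If the epoch succeeds, it ends with an ellipsoid of level $L/4$. Under (U), its conditional probability of failure given the past is at most
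\[
6m\exp\big(-c_5\min\{L^{-1/2},\,L^{1/2}/\ep\}\big).
\]
\end{proposition}
\noindent{\em Proof}: In the first two parts, implied constants do not depend on $m$ or $\gamma$.

\textit{Radius:} Suppose that (\ref{radius}) holds before step $j\le\tau$, and let $X_j\in E(P_j)$. We trace this point backward, in the manner of~\cite{BR}. By (\ref{inflate}), any $X_{i+1}$ can be written as $Y_i+w_i$ with
\[
X_{i+1}\Tp P_{i+1}^{-1}X_{i+1}=\frac{Y_i\Tp P'^{-1}Y_i}{1+1/\tau}+\frac{|w_i|^2}{(1+\tau)w^2}.
\]
Put $X_i=A_i^{-1}Y_i$, and continue to $i=0$. The product of all the factors $1+1/\tau$ and $1+2\lambda^2$ is at most $e^3<21$. Therefore $X_i\in5E(P_i)$ for every $i$, and
\begin{equation}\label{energy}
\sum_i\frac{|w_i|^2}{(1+\tau)w^2}+\frac{\lambda}{r^2}\sum_{\text{cuts}}(u_i\Tp Y_i)^2\le21 .
\end{equation}
The Cauchy--Schwarz inequality gives $\sum|w_i|=O(\tau r^2)$. For $i<j$ we also have $|X_i|,|Y_i|\le5r$ and $A_i=A(x_i)+O(r)$.

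Let $v_i=D_iX_i$. By (\ref{conj}), $v_{i+1}$ differs from $(I+N)v_i$ by errors whose norms sum to $O(\tau r^2)$. Since $N^2=0$,
\begin{equation}\label{line}
\|v_i-(I+iN)v_0\|_L=O(\tau^2r^2)=O(\gamma^2L)\qquad\text{for }i\le j .
\end{equation}
As $\|v_0\|_L\le5L$, we obtain $|v_j|\le6L$ when $\gamma$ is small. By the choice of $c_3$, this proves (\ref{radius}) at step $j$.

\textit{Contraction:} Suppose that the epoch succeeds, and take $j=\tau$. Divide the slots into $m$ groups of six consecutive slots. By (\ref{energy}), one of the first $m/4$ groups and one of the last $m/4$ groups satisfy $|u_i\Tp Y_i|=O(m^{-1/4}L)$ at each of their six cuts.

By admissibility, each such cut bounds one component of $v_{i+1}$ by $O((m^{-1/4}+\gamma)L)$, and the six cuts of a group cover all components. By (\ref{line}), $v_i$ varies by $O(L/m+\gamma^2L)$ within a group. Thus
\[
|(I+iN)v_0|=O\big((m^{-1/4}+\gamma)L\big)
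\]
at two times $i\le\tau$ that are at least $\tau/4$ apart. It follows that $\|v_0\|_L$, and then $\|v_\tau\|_L$, obey a bound of the same form. Choose $m$ and $\gamma$ so that $\|v_\tau\|_L\le L/12$. Since $\|v\|_{L/4}\le3\|v\|_L$, the final ellipsoid has level $L/4$.

\textit{Probability of a cut:} Let $X^*$ be the coordinates of the true state in the chart used at a given step. The admissible directions are symmetric under $u\mapsto-u$, so at least half of them have $u\Tp X^*\le0$. In the stated range of $L$, we have $\ep(r+\ep)^2=o(\min\{\ep,\lambda r\})$ as $\ep\to0$. Hence (\ref{avail}) holds whenever $\tilde X=X^*-tu$ for such a direction $u$ and some $t\ge\max\{0,\ep-\lambda r/2\}$.

Given the past, $\tilde X$ has density at least a constant times $\ep^{-6}$ on a ball about $X^*$ of radius $\ep-o(\min\{\ep,\lambda r\})$. So each step allows a cut with conditional probability at least a constant times $\min\{1,L/\ep\}$. A slot has order $L^{-1/2}$ steps, and a union bound over the slots gives the result. \qed

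\begin{theorem}\label{upper}
Suppose that Assumption~\ref{ass} and (U) hold. For every $\delta>0$ there are $H,\ep_0>0$ such that, for $\ep\le\ep_0$, a causal enclosing filter satisfies
\[
\Pr\big[\tr{P_k}\le H\ep^4\big]\ge1-\delta\qquad\text{for all }k\ge1/\ep .
\]
\end{theorem}
\noindent{\em Proof}: A ball of radius $\ep$ that contains the true state has level $L$ whenever $c_6\ep^{2/3}\le L\le\ep^{1/2}$, for a suitable constant $c_6$. Put $\underline L=H_1\ep^2$ with $H_1\ge9$, and let $\underline\tau$ be the length of an epoch at this level. Use the levels $4^i\underline L$, $i\ge0$, up to the first one that exceeds $c_6\ep^{2/3}$. The lengths of the corresponding epochs sum to less than $3\underline\tau$.

Divide time into blocks of $3\underline\tau\le1/\ep$ steps. In an \emph{acquisition} block, the filter first sets $\E_k=\M_k$. It then runs one epoch at each level, in decreasing order, so as to finish at the end of the block. In a \emph{tracking} block, it runs three epochs at level $\underline L$. This is possible because level $\underline L/4$ implies level $\underline L$. If an epoch fails, the filter sets $\E_k=\M_k$ for the rest of the block. The first block, and every block that follows a failure, is an acquisition block. All others are tracking blocks.

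By Proposition~\ref{epoch}, a block contains a failure with probability at most
\[
18m\sum_{i\ge0}\exp\big(-c_52^i\sqrt{H_1}\big)+O(\log(1/\ep))\exp\big(-c_7\ep^{-1/3}\big).
\]
This is at most $\delta/2$ if $H_1$ is large and $\ep$ is small. Suppose that neither the block containing $k$ nor the preceding block has a failure. Then $k$ lies in a tracking block, and (\ref{radius}) gives $\tr{P_k}\le6c_3^2H_1^2\ep^4$. \qed

Theorems~\ref{main} and~\ref{upper} determine the order of the floor under (U). An enclosing filter can reduce the radius of a single measurement from $\ep$ to order $\ep^2$, and further measurements do not improve this order.

\subsection{Length of the flow update}

The same estimates determine how long an ellipsoid can be propagated when no measurements arrive.

\begin{theorem}\label{horizon}
Suppose that Assumption~\ref{ass} holds. There are positive constants $c_8,\ldots,c_{11}$ such that the following holds for small $\ep$. Every sequence of uncertainty ellipsoids with $\E_0\supset B(x_0,\ep)$ and $\E_{k+1}\supset\varphi(\E_k)$ has $\tr{P_k}\ge c_8$ for some $k\le c_9\ep^{-1/3}$. There is such a sequence with $\tr{P_k}\le c_{10}\ep^{4/3}$ for all $k\le c_{11}\ep^{-1/3}$.
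\end{theorem}
\noindent{\em Proof}: Take each $\M_k$ to be the whole state space, and let $L$ be a small constant times $\ep^{2/3}$. The ball $B(x_0,\ep)$ contains $x_0$ and the state with $f=\eta L^{3/2}$ and all other error coordinates zero. These two states satisfy (\ref{split}). By the separation step in the proof of Proposition~\ref{growth}, $\E_{n_L}$ contains a $\rho L$-pair.

Apply that proposition repeatedly, until the scale exceeds $L_*$. The total time is at most $\sum_{i\ge0}2\Lambda(\rho^iL)^{-1/2}=O(\ep^{-1/3})$, and (\ref{size}) gives the first claim. For the second claim, run one epoch of level $c_6\ep^{2/3}$ without cuts, starting from $B(x_0,\ep)$, and use (\ref{radius}). \qed

By (\ref{err}), the exact image of the ball has diameter $O(\ep(1+k))$ for $k$ up to order $1/\ep$. When the ellipsoids have reached a fixed size, the set that they are meant to enclose still has diameter $O(\ep^{2/3})$.

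\section{Conclusion}

A lower bound for all enclosing ellipsoidal attitude filters is obtained for a torque-free asymmetric body, away from steady spins, separatrices and resonant sampling. With sensor errors of bounded density, no such filter converges. With independent errors uniform in a ball of small radius $\ep$, the best attainable radius is of order $\ep^2$ in probability, although the measurements determine the state in the limit. The simple device of adding the linearization error as a disturbance is enough to attain this order, and also the optimal propagation time $\ep^{-1/3}$. Convergence therefore requires a different description of the uncertainty set, such as other coordinates or stored past measurements. Symmetric bodies and nonzero potentials are not treated here.

\appendix

\section{Ellipsoids that follow a bending map}

The following lemma rests on the classical fact that the midpoints of parallel chords of an ellipsoid lie in a hyperplane. The ellipsoids may be arbitrarily thin or long in the remaining directions, and the first two steps of the proof deal with this. In this appendix, $|\cdot|$ is the maximum norm.

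\begin{lemma}\label{chord}
Let $d\ge1$, $0<\beta\le1$, $R_0\ge1$ and $R=12^{d+1}R_0$. There are $T_0,\eta_0,c_A>0$, depending only on these numbers, with the following property. Let $T\ge T_0$, $0\le\Delta\le\eta_0/T$ and $n=\lceil c_AT\rceil$. Let $b_0,\ldots,b_n\in[0,1]$ satisfy (\ref{beta}), and let $\K_0,\ldots,\K_n$ be solid ellipsoids in $\R^d\times\R$. Assume the following.
\begin{itemize}
\item[(i)] $\K_0$ contains two points $(y,z)$ with $|y|\le R_0$ and $|z|\le T/8$, whose coordinates $y_1$ differ by at least $1$.
\item[(ii)] If $j<n$, $(y,z)\in\K_j$, $|y|\le R$ and $|z|\le T$, then $\K_{j+1}$ contains a point within $\Delta$ of $(y,\ z+(b_j-b_{j+1})y_1^2)$.
\end{itemize}
Then some $\K_j$ contains two points with $|y|\le R$ and $|z|\le T/2$, whose coordinates $z$ differ by at least $T/4$.
\end{lemma}
\noindent{\em Proof}: Put
\[
R_p=12^pR_0,\qquad r_p=4^{-p},\qquad m=2\Big\lceil\frac{33T}{\beta r_d^2}\Big\rceil,\qquad c_A=\frac{68d}{\beta r_d^2}.
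\]
Take $T_0=8(R^2+2R+2)$. Then $dm\le n$. Choose $\eta_0$ so small that
\[
n\Delta\le r_d/4,\qquad\Delta':=\Delta(1+2T/r_d)\le\beta r_d^2/128 .
\]
Suppose that the conclusion is false.

\textit{Step 1. Persistence.} Follow one of the points in (i) by means of (ii). Its coordinate $y$ moves by at most $n\Delta$ in total. The quantity $z+b_jy_1^2$ changes by at most $(2R+2)\Delta$ per step. So the point always has $|y|\le R$ and $|z|\le T/8+R^2+2R+2\le T/4$. By convexity and our supposition,
\begin{equation}\label{flat}
(y,z)\in\K_j,\quad|y|\le R\quad\Longrightarrow\quad|z|<T/2 .
\end{equation}
Thus (ii) applies to every point of $\K_j$ with $|y|\le R$.

Let $R'\le R-1$. Suppose that the projection of $\K_i\cap\{|y|\le R'\}$ onto some of the coordinates of $y$ contains a cube of half-width $r$. For $j\ge i$, every point of this cube is within $r_d/4$ of the projection of $\K_j\cap\{|y|\le R'+1\}$. This last projection is compact and convex. Comparing support functions shows that it contains the concentric cube of half-width $r-r_d/4$.

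\textit{Step 2. Choice of a projection.} Let $\mathcal I\subset\{1,\ldots,d\}$ contain $1$ and have $p$ elements. A point $(y,z)$ lies \emph{over} $q\in\R^{\mathcal I}$ if $y_{\mathcal I}=q$. We say that $\mathcal I$ is \emph{covered from time} $j_0$ if there is a cube $\mathcal Q\subset\R^{\mathcal I}$ of half-width $r_p$ such that, for all $j\ge j_0$ and $q\in\mathcal Q$, the ellipsoid $\K_j$ has a point over $q$ with $|y|\le R_p$. By (i) and Step~1, the set $\{1\}$ is covered from time $0$.

Let $\mathcal I$ be covered from time $j_0$, and let $\mathcal Q'$ be the concentric cube of half the size. Suppose that, for some $j\in[j_0,j_0+m]$, the ellipsoid $\K_j$ has a point over $\mathcal Q$ with $|y|>11R_p$. By convexity it has a point over some $q^*\in\mathcal Q$ with $|y|=11R_p$. The norm is attained at an index $i\notin\mathcal I$. We treat the case $y_i=11R_p$, the other sign being symmetric.

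Every $q\in\mathcal Q'$ can be written as $\frac14q^*+\frac34q'$ with $q'\in\mathcal Q$. So $\K_j$ has a point over $q$ with $|y|\le11R_p$ and
\[
y_i\ge\tfrac{11}4R_p-\tfrac34R_p=2R_p .
\]
It also has a point over $q$ with $|y|\le R_p$. Hence the projection of $\K_j\cap\{|y|\le11R_p\}$ onto $\mathcal I\cup\{i\}$ contains $\mathcal Q'\times[R_p,2R_p]$, which contains a cube of half-width $r_p/2$. By Step~1, $\mathcal I\cup\{i\}$ is covered from time $j$.

The set $\mathcal I$ can be enlarged at most $d-1$ times. We therefore obtain a set that is covered from some time $j_0\le(d-1)m$, and for which all points of $\K_j$ over $\mathcal Q$ have $|y|\le11R_p\le R$ whenever $j_0\le j\le j_0+m$.

\textit{Step 3. Three chords.} For these times $j$, project $\K_j$ onto the coordinates $(y_{\mathcal I},z)$. The projection is an ellipsoid. Its chord over $q\in\mathcal Q$ is a nonempty interval
\[
[\,\mu_j(q)-h_j(q),\ \mu_j(q)+h_j(q)\,],
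\]
which lies in $(-T/2,T/2)$ by (\ref{flat}). The midpoint $\mu_j$ is affine in $q$, because the sum of the two roots of the defining quadratic in $z$ is affine in $q$. The upper endpoint is concave and the lower endpoint is convex. Both are therefore Lipschitz on $\mathcal Q'$, with constant $2T/r_p$.

Let $q^0$ be the center of $\mathcal Q$, and let $q^{\pm}=q^0\pm(r_p/4)\mathbf e_1$. Take $q$ to be one of these three points, and let $j_0\le j<j_0+m$. Lift each endpoint of the chord over $q$ to $\K_j$, and apply (ii). The resulting points lie over points of $\mathcal Q'$ within $\Delta$ of $q$. By the Lipschitz bound, the chord at time $j+1$ over $q$ contains the old chord shifted by $(b_j-b_{j+1})q_1^2$, up to an error $\Delta'$ at each end. Equivalently,
\[
h_{j+1}(q)\ge h_j(q)+\big|\mu_{j+1}(q)-\mu_j(q)-(b_j-b_{j+1})q_1^2\big|-\Delta' .
\]
Put $V_j=h_j(q^-)+2h_j(q^0)+h_j(q^+)$, so that $0\le V_j\le2T$. Over the three points, the second difference of $\mu_{j+1}-\mu_j$ is zero, and the second difference of $q_1^2$ is $r_p^2/8$. The triangle inequality gives
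\[
V_{j+1}\ge V_j+|b_j-b_{j+1}|\,r_d^2/8-4\Delta' .
\]
Summing over $m$ steps and using (\ref{beta}), we obtain
\[
V_{j_0+m}\ge m\Big(\frac{\beta r_d^2}{16}-4\Delta'\Big)\ge\frac{m\beta r_d^2}{32}>2T .
\]
This is a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{SLLM} A.~K. Sanyal, T.~Lee, M.~Leok, N.~H. McClamroch, Global optimal attitude estimation using uncertainty ellipsoids, arXiv:math/0606083 (2006).

\bibitem{Schweppe} F.~C. Schweppe, Recursive state estimation: unknown but bounded errors and system inputs, IEEE Trans. Automat. Control 13 (1968) 22--28.

\bibitem{BR} D.~P. Bertsekas, I.~B. Rhodes, Recursive state estimation for a set-membership description of uncertainty, IEEE Trans. Automat. Control 16 (1971) 117--128.

\bibitem{FH} E.~Fogel, Y.~F. Huang, On the value of information in system identification: bounded noise case, Automatica 18 (1982) 229--238.

\bibitem{BCT} E.-W. Bai, H.~Cho, R.~Tempo, Convergence properties of the membership set, Automatica 34 (1998) 1245--1249.

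\bibitem{Li} Y.~Li, J.~Yu, L.~Conger, T.~Kargin, A.~Wierman, Learning the uncertainty sets for control dynamics via set membership: a non-asymptotic analysis, arXiv:2309.14648 (2023).

\bibitem{Xu} H.~Xu, Y.~Li, On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets, arXiv:2406.00574 (2024).

\bibitem{BH} E.-W. Bai, Y.-F. Huang, Convergence of optimal sequential outer bounding sets in bounded error parameter estimation, Math. Comput. Simulation 49 (1999) 307--317.

\bibitem{SC} E.~Scholte, M.~E. Campbell, A nonlinear set-membership filter for on-line applications, Internat. J. Robust Nonlinear Control 13 (2003) 1337--1358.

\bibitem{RJ} A.~Rauh, L.~Jaulin, A computationally inexpensive algorithm for determining outer and inner enclosures of nonlinear mappings of ellipsoidal domains, Int. J. Appl. Math. Comput. Sci. 31 (2021) 399--415.

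\bibitem{HA} N.~Holzinger, M.~Althoff, A comparison of set-based observers for nonlinear systems, arXiv:2602.03646 (2026).

\bibitem{Neumaier} A.~Neumaier, The wrapping effect, ellipsoid arithmetic, stability and confidence regions, Computing Suppl. 9 (1993) 175--190.

\bibitem{HVC} B.~Houska, M.~E. Villanueva, B.~Chachuat, Stable set-valued integration of nonlinear dynamic systems using affine set-parameterizations, SIAM J. Numer. Anal. 53 (2015) 2307--2328.

\bibitem{LL} L.~D. Landau, E.~M. Lifshitz, Mechanics, 3rd ed., Pergamon Press, 1976.

\bibitem{MV} J.~Moser, A.~P. Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, Comm. Math. Phys. 139 (1991) 217--243.

\bibitem{BGT} R.~G. Bland, D.~Goldfarb, M.~J. Todd, The ellipsoid method: a survey, Oper. Res. 29 (1981) 1039--1091.

\end{thebibliography}

\end{document}
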